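\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\POF}{\textnormal{\textsf{POF}}}
\newcommand{\MEW}{\textnormal{\textsf{MEW}}}
\newcommand{\EFCE}{\textnormal{\textsf{EF1+CE}}}
\newcommand{\EFPO}{\textnormal{\textsf{EF1+PO}}}
\newcommand{\fPO}{\textnormal{\textsf{fPO}}}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\spnewtheorem{defn}[theorem]{Definition}{\bfseries}{\itshape}
\spnewtheorem{thm}[theorem]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{corl}[theorem]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}[theorem]{Lemma}{\bfseries}{\itshape}

\begin{document}
\title{The Egalitarian Price of EF1 Competitive Equilibria for Indivisible Goods Is $\Theta(n^2)$}
\author{Claude}
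\date{Autonomous unpublished manuscript}
\titlerunning{The Egalitarian Price of EF1 Competitive Equilibria}
\institute{}
\maketitle

\begin{abstract}
Markets are a standard way to divide goods both fairly and efficiently. We ask how much the worst-off agent must lose in a fair market for indivisible goods, when the $n$ agents have normalized additive utilities. Requiring a competitive equilibrium, with budgets of our choice, that is envy-free up to one good (EF1) reduces the optimal egalitarian welfare by a factor of at most $4n^2$, and this order of growth is tight. If each agent uses at most $k \ge 2$ distinct positive values, the tight factor is $\Theta(n \min\{n,k\})$. In comparison, EF1 alone is known to cost $\Theta(n)$, while maximum Nash welfare and linear Fisher markets have unbounded cost for $n \ge 3$. The upper bound holds agent by agent against any given allocation, and comes from an ascending auction with nonlinear bids.
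\end{abstract}

\section{Introduction}

Fair division studies how to share resources among agents who value them differently. For divisible goods, the classical solution is a market: the goods are priced, the agents receive equal budgets, and everyone buys a favorite affordable bundle. The resulting \textit{competitive equilibrium} is envy-free and Pareto-optimal~\cite{Varian1974}. Moreover, the prices let each agent check for herself that she could not have done better.

Indivisible goods force two concessions. Envy-freeness is relaxed to envy-freeness up to one good (EF1), and budgets are allowed to differ~\cite{Budish2011}. For additive utilities, there are then two standard routes to a fair and efficient outcome. One is to maximize the Nash welfare~\cite{Caragiannis2019}. The other is to find an integral equilibrium of a linear Fisher market in which the budgets are equal up to the price of one good~\cite{BKV2018}.

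Neither route protects the worst-off agent. Celine, Dzulfikar and Koswara~\cite{CDK2023} measured this with the \textit{egalitarian price} of a property, the worst-case factor by which imposing the property lowers the best achievable minimum utility. They showed that EF1 has price $\Theta(n)$ for $n$ agents, but that maximum Nash welfare has infinite price once $n \ge 3$. Their example also defeats linear Fisher markets (Theorem~\ref{thm:fPO}).

This leaves open whether fair markets are inherently at odds with egalitarian welfare. A linear Fisher market asks each agent's bundle to be optimal even against fractions of goods that she cannot afford whole. A competitive equilibrium for indivisible goods only compares actual bundles. We show that this difference brings the price down from infinite to quadratic, and that no choice of item prices and budgets can do asymptotically better.

\subsection{Our Results}

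All results concern nonnegative, additive and normalized utilities. We call an allocation CE if some item prices and budgets make it a competitive equilibrium, with ties between equally good bundles resolved toward the cheaper one. An instance is $k$-valued if each agent assigns at most $k$ distinct positive values to the goods. Table~\ref{tab:summary} lists our results next to the earlier ones.

\begin{table}[ht]
\caption{Egalitarian prices for $n \ge 3$ agents}
\label{tab:summary}
\centering
\begin{tabular}{|l|c|c|}
\hline
Property & All instances & $k$-valued, $3 \le k \le n$ \\
\hline
EF1~\cite{CDK2023} & $\Theta(n)$ & $\Theta(n)$ \\
\hline
Maximum Nash welfare~\cite{CDK2023} & $\infty$ & $\infty$ \\
\hline
\textbf{EF1 and CE} & $\Theta(n^2)$ & $\Theta(nk)$ \\
\hline
EF1 and Pareto-optimal & $\Omega(n)$, $O(n^2)$ & $\Omega(n)$, $O(nk)$ \\
\hline
Fractionally Pareto-optimal & $\infty$ & $\infty$ \\
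\hline
\end{tabular}
\end{table}

Our main result is the third row. Its upper bound is an existence theorem: for \textit{every} allocation, some EF1 competitive equilibrium leaves each agent at least $1/(4n^2)$ of her utility. Its lower bound shows that the equilibrium conditions can force many goods to cost $\Omega(n)$ times a typical budget, even though there are no envies beyond one good. The same tight bound of $\Theta(n^2)$ holds for every generalized mean with a negative exponent.

Since CE allocations are Pareto-optimal, the upper bound carries over to the fourth row. It is tight there for each fixed $k \ge 2$, and it can be attained in pseudopolynomial time when the optimal welfare is positive. We do not determine the fourth row for unrestricted instances. Our lower bound shows that any subquadratic guarantee for it must use allocations that no item prices support.

\subsection{Related Work}

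The price of fairness originates with Bertsimas et al.~\cite{Bertsimas2011} and Caragiannis et al.~\cite{Caragiannis2012}. For indivisible goods, the utilitarian price of EF1 is $\Theta(\sqrt n)$~\cite{Barman2020,Bei2021}, and the egalitarian study was begun by Celine et al.~\cite{CDK2023}. More recently, Celine and Suksompong~\cite{CS2026} bounded the egalitarian prices of envy cycle elimination and its variants. Lim et al.~\cite{Lim2026} bounded the price of EFX for generalized means when there are at most $n+3$ goods.

Budish~\cite{Budish2011} obtained fair equilibria for indivisible goods by perturbing equal budgets and clearing the market approximately. Babaioff et al.~\cite{Babaioff2021} and Segal-Halevi~\cite{SegalHalevi2020} studied exact equilibria for generic budgets. Our equilibria are exact, but we are free to choose the budgets. For divisible goods, that freedom suffices to support a max-min allocation~\cite{Andelman2021}.

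The work closest to our upper bound is that of Barman, Krishnamurthy and Vaish~\cite{BKV2018}; see also Garg and Murhekar~\cite{GargMurhekar}. From~\cite{BKV2018} we borrow the idea of deriving EF1 from spending that is equal up to one good, and that of taking a limit of approximate equilibria. Our auction follows the ascending style of Kelso and Crawford~\cite{KelsoCrawford}. Limiting the influence of very valuable goods on a market is also an established idea, for instance in the spending-restricted equilibria of Cole and Gkatzelis~\cite{ColeGkatzelis}. Our bids do this by shortening the gaps between large values, in a way that preserves exact equilibrium for the true utilities.

\section{Preliminaries}

An \textbf{instance} $\calI$ has agents $N = \{1, \ldots, n\}$ with $n \ge 2$, a set $M$ of $m$ indivisible goods, and utility functions $u_i$ that are nonnegative, additive, and normalized to $u_i(M) = 1$. It is \textbf{$k$-valued} if, for each $i$, the numbers $u_i(g)$ take at most $k$ distinct positive values. Every instance is $m$-valued. Any function on goods is extended to sets of goods by summation.

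An \textbf{allocation} $\calA = (A_1, \ldots, A_n)$ partitions $M$ among the agents, and its \textbf{egalitarian welfare} is $\min_i u_i(A_i)$. We write $\MEW(\calI)$ for the largest egalitarian welfare of any allocation, and $\MEW_P(\calI)$ for the largest among allocations with property $P$.

\begin{defn}[Price of fairness~\cite{CDK2023}]
The \textbf{price} of $P$ on $\calI$ is
$$\POF_P(\calI) := \frac{\MEW(\calI)}{\MEW_P(\calI)},$$
where $0/0 = 1$ and $x/0 = \infty$ for $x > 0$. Its supremum over instances with $n$ agents is $\POF_P$, and its supremum over the $k$-valued ones is $\POF^k_P$.
\end{defn}

\subsection{Properties}

We combine one fairness property with several efficiency properties.

\begin{defn}[EF1]
Agent $i$ is \textbf{EF1} in $\calB$ if for every agent $j$ there is a set $G$ of at most one good with $u_i(B_i) \ge u_i(B_j \setminus G)$. The allocation is EF1 if all agents are.
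\end{defn}

\begin{defn}[PO and fPO]
An allocation is \textbf{Pareto-optimal (PO)} if no allocation makes some agent better off and no agent worse off. It is \textbf{fractionally Pareto-optimal (fPO)} if this remains true when goods may be split, with utilities extended linearly.
\end{defn}

\begin{defn}[CE]
Nonnegative prices $p(g)$, $g \in M$, \textbf{support} an allocation $\calB$ if for every agent $i$ and every $S \subseteq M$,
\begin{align}
u_i(S) > u_i(B_i) &\implies p(S) > p(B_i), \label{eq:CE1} \\
u_i(S) = u_i(B_i) &\implies p(S) \ge p(B_i). \label{eq:CE2}
\end{align}
An allocation is a \textbf{competitive equilibrium (CE)} if some prices support it.
\end{defn}

Condition~\eqref{eq:CE1} says that $B_i$ is a best bundle within the budget $p(B_i)$. Condition~\eqref{eq:CE2} is the customary rule for ties~\cite{HZ1979}, and is vacuous for strict preferences. A CE allocation is PO, since the bundles of a Pareto improvement would together cost more than $p(M)$. None of these properties is affected by rescaling an agent's utilities.

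We use two known results.

\begin{fact}[\cite{CDK2023}] \label{fact:EF1}
The price of EF1 is at least $n-1$, and the instances showing this are $2$-valued.
\end{fact}

\begin{fact}[\cite{Caragiannis2019}] \label{fact:MNW}
An allocation that maximizes the Nash welfare $\prod_i u_i(B_i)$ is EF1 and PO, provided that this maximum is positive.
\end{fact}

\section{Fair Competitive Equilibria}

This section determines the price of being both EF1 and CE. We begin with the lower bound.

\begin{thm} \label{thm:lower}
Let $n \ge 2018$, $k \ge 3$ and $d = \lfloor (n-2)/1008 \rfloor$. Then
$$\POF^k_{\EFCE} \ge \tfrac13\, d \cdot \min\{k-1, d\}.$$
\end{thm}

The instance contains a ladder of increasingly valuable goods. Whoever holds a good on the ladder will be forced to hold some small goods too, which she could sell to move one step up. Each step must therefore cost more than the previous one. The top of the ladder becomes so expensive that the agent who most needs it cannot hold it in equilibrium.

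Let $L = \min\{k-1,d\} \ge 2$, and let $q \ge 1000$ be an even integer. There are $4d$ \textit{climbers}, a \textit{partner} $c'$ for each climber $c$, and $1000d$ \textit{observers}. We call these $1008d$ agents \textit{ordinary}. There are also a \textit{claimant} and a \textit{keeper}. Any remaining agent values only one extra good that nobody else values. She holds exactly that good in every PO allocation, so we ignore such agents.

Small goods come in \textit{units}, each made of $q$ identical goods called \textit{grains}. The goods are:
\begin{itemize}
\item $1000d$ units of \textit{coins};
\item for each climber $c$, $1.6$ units of a private kind $P_c$ (take $q$ divisible by $10$);
\item \textit{rungs} of levels $1, \ldots, L$, with $2d$ rungs of level $1$, $d$ \textit{top} rungs of level $L$, and one rung of each level in between;
\item one good $z$.
\end{itemize}
Let $v_t = 0.5 + 0.4t$. Table~\ref{tab:instance} gives the utilities before normalization. We use this scale except when computing welfare.

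\begin{table}[ht]
\caption{Utilities in the lower bound instance}
\label{tab:instance}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Agent & Unit of coins & Private unit & Rung of level $t$ & $z$ \\
\hline
Climber $c$ & $1$ & $1$ for $P_c$, else $0$ & $v_t$ & $0$ \\
\hline
Partner $c'$ & $1$ & $1$ for $P_c$, else $0$ & $0$ & $0$ \\
\hline
Observer & $1$ & $0.9$ & $0$ & $0$ \\
\hline
Claimant & $1$ & $0$ & $0.4L$ if $t = L$, else $0$ & see text \\
\hline
Keeper & $0$ & $0$ & $0$ & $1$ \\
\hline
\end{tabular}
\end{table}

Each ordinary agent values $M$ at no more than $W := 1007d + 4d\,v_L$. Fix any $H \ge WLd$, and choose the claimant's utility for $z$ so that she values $M$ at $H$. The instance is $k$-valued, since $k \ge L+1 \ge 3$.

We first record what EF1 implies on its own.

\begin{lem} \label{lem:shape}
Suppose that every good is held by an agent who values it positively, and that every ordinary agent is EF1. Then:
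\begin{enumerate}
\item[(a)] every bundle has at most $1.12$ units of small goods;
\item[(b)] some agent has at least $0.99$ units of coins, and every ordinary agent has utility at least $0.99$;
\item[(c)] some climber has no rung, and no bundle has two rungs of level at least $2$;
\item[(d)] for each $t < L$, some climber has a rung of level $t$ and none of a higher level.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The utilities of the observers sum to at most $1000d + 0.9 \cdot 6.4d < 1006d$, so one of them has utility below $1.006$. She values every bundle at less than $1.006 + 1/q < 1.008$, and $1.008/0.9 = 1.12$.

(b) At most $1009d$ agents hold coins, so one of them holds more than $0.991$ units. Removing a single good leaves at least $0.99$ units.

(c) There are fewer than $4d$ rungs, so some climber has none. By (a), her utility is at most $1.12$. As $v_2 = 1.3$ and $2v_1 = 1.8$, her being EF1 rules out both a bundle with two rungs of level at least $2$ and a bundle with three rungs.

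(d) Rungs below the top are held by climbers. For $t \ge 2$, the claim follows from (c). For $t = 1$, there are fewer than $2d$ higher rungs, and the holder of each has at most one rung of level $1$. Hence some rung of level $1$ has another holder.
\qed
\end{proof}

The next lemma is the core of the lower bound.

\begin{lem} \label{lem:notop}
Fix $d$, $L$ and $H$. If $q$ is sufficiently large, no EF1 and CE allocation gives the claimant a top rung.
\end{lem}

\begin{proof}
Suppose that such allocations, with supporting prices, exist for infinitely many $q$. They are PO, so Lemma~\ref{lem:shape} applies.

\smallskip\noindent\textit{Passing to a limit.}
Take a subsequence along which each rung has a fixed holder and a fixed agent $i_0$ has at least $0.99$ units of coins. Her coins have positive prices, by \eqref{eq:CE1} applied to an observer other than $i_0$. Scale the prices so that her coins cost $1$ per unit on average.

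A \textit{lot} consists of all grains of one kind held by one agent. Refine the subsequence so that the size of every lot converges, and from now on disregard lots of limit size zero. Refine it again so that the price of every rung and the average unit price of every lot converge in $[0,\infty]$. All sizes and prices below are these limits.

A \textit{parcel} consists of some rungs together with positive amounts taken from some lots, each at most the size of its lot. Its utility and price are computed linearly. If $X$ is a parcel of agent $i$'s goods and $Y$ is a parcel of other agents' goods, then
\begin{equation} \label{eq:swap}
u_i(Y) > u_i(X) \implies p(Y) \ge p(X).
\end{equation}
Indeed, for finite $q$, approximate $X$ using the most expensive grains of each lot involved, and approximate $Y$ using the cheapest. For large $q$, exchanging the first set for the second raises $i$'s utility, so by \eqref{eq:CE1} the second costs more. Replacing the grain prices by their lot averages preserves this inequality, and \eqref{eq:swap} follows in the limit.

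\smallskip\noindent\textit{Two rules.}
Any other holder of a lot of coins can exchange a small amount of it for slightly more of $i_0$'s coins, and vice versa. By \eqref{eq:swap}, every lot of coins has unit price $1$.

Let $i$ be an ordinary agent or the claimant, and let $X$ be a parcel of her goods. She has at most two rungs, so $u_i(X) \le 2v_L + 1.12$. This is much less than the amount of coins held by the others. Exchanging $X$ for $u_i(X) + \eps$ units of coins and letting $\eps \to 0$ gives
\begin{equation} \label{eq:sell}
p(X) \le u_i(X).
\end{equation}
Call a nonempty $X$ \textit{tight} if equality holds. For any parcel $Y$ of other agents' goods that contains no coins,
\begin{equation} \label{eq:buy}
X \text{ is tight and } u_i(Y) \le u_i(X) \implies p(Y) \ge u_i(Y).
\end{equation}
This follows by exchanging $X$ for $Y$ plus $u_i(X) - u_i(Y) + \eps$ units of coins.

\smallskip\noindent\textit{Forced holdings.}
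We claim that a climber $c$ with a tight parcel holds a tight lot of $P_c$ of size at least $0.48$.

By \eqref{eq:buy}, applied to small amounts, every lot of $P_c$ held by another agent has unit price at least $1$. By \eqref{eq:sell}, such a lot cannot belong to an observer. So $c$ and $c'$ share all $1.6$ units, and by Lemma~\ref{lem:shape}(a) each has at least $0.48$. The lot of $c'$ has unit price at least $1$, so it is tight. Now \eqref{eq:buy} for $c'$ shows that the lot of $c$ has unit price at least $1$, so it is tight too.

\smallskip\noindent\textit{Climbing the ladder.}
We show by induction that every rung of level $t$ has price at least $v_t$.

For $t = 1$, take a climber $c$ with no rung. If she has a lot of coins, it is tight. Otherwise, by Lemma~\ref{lem:shape}(b), she has at least $0.99$ units of $P_c$. Then $c'$ has at most $0.61$ units of $P_c$ and must have a lot of coins, so \eqref{eq:buy} for $c'$ shows that the lot of $c$ is tight. In both cases the claim applies to $c$, and so the parcel of all her lots is tight. Its utility is at least $0.99 > v_1$, and \eqref{eq:buy} gives the base case.

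Suppose that the statement holds for some $t < L$, and take the climber from Lemma~\ref{lem:shape}(d). Her rung of level $t$ is tight by \eqref{eq:sell}. By the claim, this rung and her lot of $P_c$ form a tight parcel of utility at least $v_t + 0.48 > v_{t+1}$. All rungs of level $t+1$ belong to other agents, so by \eqref{eq:buy} each has price at least $v_{t+1}$.

Thus every top rung has price at least $v_L > 0.4L$. This contradicts \eqref{eq:sell} for the claimant.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:lower}]
Give $z$ to the keeper, all top rungs to the claimant, and half a unit of coins to each ordinary agent. Assign the other goods arbitrarily. Since $0.5/W \ge 0.4Ld/H$, this shows that $\MEW \ge 0.4Ld/H$.

Now take $q$ as in Lemma~\ref{lem:notop}. An EF1 and CE allocation with positive welfare gives $z$ to the keeper, so the claimant holds only coins. By Lemma~\ref{lem:shape}(a),
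\begin{equation} \label{eq:CEwelfare}
\MEW_{\EFCE} \le 1.12/H.
\end{equation}
The price is therefore at least $0.4Ld/1.12 > Ld/3$.
\qed
\end{proof}

We turn to the matching upper bound. For a $k$-valued instance, write
$$\Lambda := 4n \cdot \min\{n, k+1\}.$$

\begin{thm} \label{thm:upper}
Let $\calA$ be an allocation of a $k$-valued instance in which every agent has positive utility. Then there is an EF1 and CE allocation $\calB$ in which every agent has positive utility and
$$\sum_{i \in N} \frac{u_i(A_i)}{u_i(B_i)} \le \Lambda \le 4n^2.$$
Moreover, $\calB$ has supporting prices under which budgets are equal up to one good: each $B_i$ contains a good $h_i$ with $p(B_i \setminus \{h_i\}) \le 1 \le p(B_i)$.
\end{thm}

The proof uses an auction in which agent $i$ converts utility into money at a rate $\theta_i$. With linear bids $\theta_i u_i(g)$, she might spend vastly more than her reference bundle $A_i$ is worth, at the expense of others. A flat cap on bids prevents this, but it hides which of two valuable goods she prefers, and equilibrium is lost. We instead keep bids linear up to a threshold and shorten the gaps between values above it.

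Fix \textbf{targets} $a_1, \ldots, a_n > 0$. They are \textbf{feasible} if some allocation gives every agent $i$ utility at least $a_i$. Let $r := \min\{n,k\}$.

\begin{defn}[Bids]
Let $w_1 < \dots < w_\ell$ be the distinct positive values of agent $i$, and let $w_0 = 0$. At rate $\theta \ge 0$, her \textbf{threshold} and \textbf{gaps} are
$$T_i(\theta) := \max\{\theta a_i,\ 2r+2\}, \qquad
\gamma_s(\theta) := \max\bigl\{0,\ \theta w_s - \max\{\theta w_{s-1}, T_i(\theta)\}\bigr\}.$$
Her \textbf{bid} for a good $g$ with $u_i(g) = w_t$ is
$$b_i(\theta, g) := \min\{\theta w_t, T_i(\theta)\} + \sum_{s=1}^{t} \min\{\gamma_s(\theta), 2\}.$$
The good is \textbf{large} for her if $\theta w_t > T_i(\theta)$.
\end{defn}

The gap $\gamma_s$ is the length of the part of $[\theta w_{s-1}, \theta w_s]$ above the threshold. Hence the bid falls short of the linear bid by
\begin{equation} \label{eq:discount}
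e_i(\theta,g) := \theta u_i(g) - b_i(\theta,g) = \sum_{s=1}^{t} \max\{\gamma_s(\theta) - 2, 0\} \ge 0.
\end{equation}
This shortfall is zero unless $g$ is large, and the bid for a large good exceeds $T_i(\theta)$.

\begin{lem} \label{lem:bids}
The bids have the following properties.
\begin{enumerate}
\item[(a)] $b_i(0,g) = 0$, and $0 \le b_i(\theta',g) - b_i(\theta,g) \le (\theta' - \theta)\,u_i(g)$ for $\theta \le \theta'$.
\item[(b)] If $u_i(S) \ge a_i$, then $b_i(\theta,S) \ge \theta a_i$.
\item[(c)] If at most $n$ goods are large for $i$, then $b_i(\theta,g) \le T_i(\theta) + 2r$ for all $g$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The value at $\theta = 0$ is immediate. The gap $\gamma_s(\theta)$ is the positive part of
$$\min\{\theta(w_s - w_{s-1}),\ \theta(w_s - a_i),\ \theta w_s - 2r - 2\}.$$
It vanishes identically if $w_s \le a_i$, and is nondecreasing otherwise. So $b_i$ and $e_i$ are both nondecreasing in $\theta$, and their sum is $\theta u_i(g)$.

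(b) We have $b_i(\theta,S) \ge \sum_{g \in S} \min\{\theta u_i(g), T_i(\theta)\} \ge \min\{\theta u_i(S), T_i(\theta)\} \ge \theta a_i$.

(c) A gap $\gamma_s$ is positive only if $w_s$ is the value of a large good. There are at most $r$ such values.
\qed
\end{proof}

Bids do not represent an agent's preferences over all bundles. However, they do so well enough near any bundle made of one good and a cheap remainder.

\begin{lem} \label{lem:faithful}
Suppose that at most $n$ goods are large for agent $i$ at rate $\theta$. Then for all bundles $B, S$ and every $h \in B$,
$$b_i(\theta,S) - b_i(\theta,B) \ge \min\bigl\{\theta\,(u_i(S) - u_i(B)),\ 2 - b_i(\theta, B \setminus \{h\})\bigr\}.$$
\end{lem}

\begin{proof}
We drop $i$ and $\theta$ from the notation. If $b(S) \ge b(h) + 2$, the left side is at least the second term of the minimum. So assume otherwise. By Lemma~\ref{lem:bids}(c),
$$b(S) < b(h) + 2 \le T + 2r + 2 \le 2T,$$
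and hence $S$ has at most one large good.

Suppose that $g \in S$ has $e(g) > e(h)$. By \eqref{eq:discount}, there is an index $s$ with $u(h) < w_s \le u(g)$ and $\gamma_s > 2$. This gives $b(g) \ge b(h) + 2$, a contradiction. Since only large goods have a shortfall, we obtain $e(S) \le e(h) \le e(B)$. Therefore
\begin{equation*}
b(S) - b(B) = \theta\,(u(S) - u(B)) - e(S) + e(B) \ge \theta\,(u(S) - u(B)).
\tag*{\qed}
\end{equation*}
\end{proof}

\begin{defn}[Auction]
Fix a step size $0 < \delta \le 1/(2n)$. Start with all rates $\theta_i = 0$ and an arbitrary allocation $\calB$. At all times, the price of a good is its holder's bid, that is, $p(g) = b_i(\theta_i,g)$ for $g \in B_i$. While some agent $i$ has $p(B_i) < 1$, choose such an agent and do the following.
\begin{itemize}
\item If some good $g$ has $b_i(\theta_i,g) > p(g)$, move one such good to $B_i$.
\item Otherwise, increase $\theta_i$ by $\delta$.
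\end{itemize}
\end{defn}

\begin{lem} \label{lem:invariants}
For any targets, the following hold for each agent $i$ throughout the auction.
\begin{enumerate}
\item[(a)] $p(S) \ge b_i(\theta_i,S) - \delta$ for all $S \subseteq M$.
\item[(b)] If $B_i$ is nonempty, it contains a good $h_i$ with $p(B_i \setminus \{h_i\}) < 1 + \delta$.
\item[(c)] At most $n$ goods are large for $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Prices never fall. Let $\theta_i^- := \max\{\theta_i - \delta, 0\}$. By Lemma~\ref{lem:bids}(a) and normalization, $i$'s bids for a bundle at rates $\theta_i$ and $\theta_i^-$ differ by at most $\delta$.

(a) Agent $i$ raises her rate only when none of her bids exceeds the current price. So $p(g) \ge b_i(\theta_i^-,g)$ always holds.

(b) It suffices to maintain $b_i(\theta_i^-, B_i \setminus \{h_i\}) < 1$, which is true initially. Just before $i$ acts, her bid for her whole bundle is below $1$. If she takes a good, let it be $h_i$. If she raises her rate, any choice of $h_i$ works. Losing a good preserves the inequality, where we choose a new $h_i$ arbitrarily if the old one is lost.

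(c) By (a), a good that is large for $i$ has price above $2r + 2 - \delta > 1 + \delta$. By (b), each bundle has at most one such good.
\qed
\end{proof}

The next lemma bounds the loss. No agent spends much more than the money value of her target, and total spending essentially covers all targets. Hence no agent spends much less either.

\begin{lem} \label{lem:loss}
If the targets are feasible, then $\theta_i \le \Lambda/a_i + \delta$ throughout the auction. The auction terminates, and its final allocation satisfies $\sum_i a_i / u_i(B_i) \le \Lambda$.
\end{lem}

\begin{proof}
At any moment, let $D_i := \theta_i a_i - p(B_i)$ and $D_i^+ := \max\{D_i, 0\}$. By Lemmas~\ref{lem:bids}(c) and~\ref{lem:invariants},
$$p(B_i) \le T_i(\theta_i) + 2r + 1 + \delta \le \theta_i a_i + 4r + 3 + \delta,$$
so $D_i \ge -(4r+3+\delta)$. Let $\calA$ be an allocation meeting the targets. By Lemmas~\ref{lem:bids}(b) and~\ref{lem:invariants}(a),
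$$\sum_i \theta_i a_i \le \sum_i \bigl(p(A_i) + \delta\bigr) = \sum_i p(B_i) + n\delta,$$
so $\sum_i D_i \le n\delta$. If some $D_i$ is positive, then at most $n-1$ are negative. In every case,
\begin{equation} \label{eq:deficit}
\sum_i (1 + D_i^+) \le n + n\delta + (n-1)(4r+3+\delta) \le 4(n-1)(r+1) + 2 \le \Lambda.
\end{equation}

When agent $i$ is about to raise her rate, $p(B_i) < 1$ and so $\theta_i a_i < 1 + D_i^+ \le \Lambda$. This bounds the rates. Since prices never fall, an agent takes any given good at most once at each rate. Hence the auction terminates.

At the end, \eqref{eq:discount} gives $\theta_i u_i(B_i) \ge p(B_i) \ge 1$. Thus
$$\frac{a_i}{u_i(B_i)} \le \frac{\theta_i a_i}{p(B_i)} = 1 + \frac{D_i}{p(B_i)} \le 1 + D_i^+,$$
and \eqref{eq:deficit} completes the proof.
\qed
\end{proof}

It remains to remove the error $\delta$.

\begin{proof}[Theorem~\ref{thm:upper}]
Set $a_i = u_i(A_i)$ and run the auction for a sequence of step sizes tending to $0$. The final rates are bounded by Lemma~\ref{lem:loss}, and are at least $1$ since $\theta_i u_i(B_i) \ge 1$. Pass to a subsequence along which the final allocation $\calB$ and the goods $h_i$ are constant and the rates converge. The bound on $\sum_i a_i/u_i(B_i)$ holds for $\calB$ by Lemma~\ref{lem:loss}.

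Bids are continuous in the rate. So the limit rates $\theta_i \ge 1$ and limit prices $p$ satisfy, for every agent $i$ and bundle $S$,
$$p(S) \ge b_i(\theta_i,S), \qquad p(B_i) = b_i(\theta_i,B_i), \qquad p(B_i \setminus \{h_i\}) \le 1 \le p(B_i).$$
A large good has price above $1$, so again at most $n$ goods are large for any agent. Lemma~\ref{lem:faithful} now yields
$$p(S) - p(B_i) \ge \min\bigl\{\theta_i\,(u_i(S) - u_i(B_i)),\ 1\bigr\}.$$
This implies \eqref{eq:CE1} and \eqref{eq:CE2}, so $\calB$ is CE. Finally, $p(B_j \setminus \{h_j\}) \le 1 \le p(B_i)$ for all $i,j$. By \eqref{eq:CE1}, $u_i(B_j \setminus \{h_j\}) \le u_i(B_i)$, so $\calB$ is EF1.
\qed
\end{proof}

For the agent-by-agent guarantee, the assumption of positive utilities can be dropped.

\begin{corl} \label{cor:universal}
For every allocation $\calA$, there is an EF1 and CE allocation $\calB$ with $u_i(B_i) \ge u_i(A_i)/(4n^2)$ for all $i$.
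\end{corl}

\begin{proof}
For each $i$, add to $A_i$ a new good $z_i$ worth $\eps$ to her and nothing to the others. Renormalize and apply Theorem~\ref{thm:upper}. The resulting allocation is PO, so it gives $z_i$ to $i$. Deleting the new goods leaves a CE allocation $\calB$, as we see by applying \eqref{eq:CE1} and \eqref{eq:CE2} to the bundles $S \cup \{z_i\}$. The EF1 inequalities and the utility bounds hold for $\calB$ up to an additive $\eps$. Some $\calB$ occurs for arbitrarily small $\eps$, and it satisfies them exactly.
\qed
\end{proof}

Putting the bounds together gives our main result.

\begin{corl} \label{cor:main}
$\POF_{\EFCE} = \Theta(n^2)$, and $\POF^k_{\EFCE} = \Theta(n \min\{n,k\})$ uniformly over $n, k \ge 2$. For every fixed $\rho < 0$, the price of EF1 and CE with respect to the generalized mean $\bigl(\frac1n \sum_i u_i(B_i)^\rho\bigr)^{1/\rho}$ is also $\Theta(n^2)$.
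\end{corl}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Corollary~\ref{cor:universal}, applied to an optimal allocation. The egalitarian lower bounds follow from Theorem~\ref{thm:lower}, or from Fact~\ref{fact:EF1} when $k = 2$ or $n < 2018$.

For $\rho < 0$, where the mean is $0$ if some utility is $0$, use the instance of Theorem~\ref{thm:lower} with $L = d$. The first allocation in that proof gives all agents but the claimant normalized utility at least $0.5/W$. So as $H \to \infty$, its mean is at least $(1 - o(1))\,n^{-1/\rho} \cdot 0.4d^2/H$. For each $H$ and all large $q$, every EF1 and CE allocation has mean at most $n^{-1/\rho} \cdot 1.12/H$.
\qed
\end{proof}

\section{Efficiency Properties}

In this section, we compare CE with the weaker property PO and with fPO, the property guaranteed by linear Fisher markets.

We start with PO. Here the auction can be used without taking a limit.

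\begin{thm} \label{thm:PO}
For all $n, k \ge 2$, we have $n-1 \le \POF^k_{\EFPO} \le \Lambda$. Suppose moreover that $\MEW > 0$, and that each agent's utilities are obtained by normalizing integers with sum at most $U$. Then an EF1 and PO allocation with egalitarian welfare at least $\MEW/\Lambda$ can be found in time polynomial in $n$, $m$ and $U$.
\end{thm}

\begin{proof}
The bounds follow from Fact~\ref{fact:EF1} and Theorem~\ref{thm:upper}. For the algorithm, assume $U \ge 2$ and set $\delta = 1/(2nU)$. There are at most $nU$ candidates $t$ for the value of $\MEW$, each at least $1/U$. For each of them, run the auction with all targets equal to $t$, and abandon the run if a rate exceeds $\Lambda/t + \delta$. Each agent passes through $O(\Lambda n U^2)$ rates and takes each good at most once per rate, so the running time is polynomial. Return the best allocation among the completed runs. By Lemma~\ref{lem:loss}, the run with $t = \MEW$ completes with welfare at least $\MEW/\Lambda$.

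It remains to check that every completed run is EF1 and PO. At its end, $\theta_i \ge 1$ for all $i$. Lemmas~\ref{lem:faithful} and~\ref{lem:invariants} give
$$p(S) - p(B_i) \ge \min\bigl\{\theta_i\,(u_i(S) - u_i(B_i)),\ 1 - \delta\bigr\} - \delta.$$
The right side is at least $-\delta$ if $u_i(S) = u_i(B_i)$. It is at least $1/U - \delta = (2n-1)\delta$ if $u_i(S) > u_i(B_i)$. A Pareto improvement would therefore cost at least $p(M) + n\delta$, which is impossible. Also, $p(B_j \setminus \{h_j\}) - p(B_i) < \delta$, so $i$ does not prefer $B_j \setminus \{h_j\}$ to $B_i$.
\qed
\end{proof}

In particular, EF1 and PO together have price $\Theta(n)$ for each fixed $k \ge 2$, the same order as EF1 alone.

Our quadratic lower bound does not extend to PO. On the instances of Theorem~\ref{thm:lower}, the need for supporting prices is itself responsible for a linear factor.

\begin{thm} \label{thm:separation}
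For all sufficiently large $n$, there is an instance with $n$ agents and $\MEW_{\EFPO} \ge \Omega(n) \cdot \MEW_{\EFCE} > 0$.
\end{thm}

\begin{proof}
Take the instance of Theorem~\ref{thm:lower} with $L = d$. Let $\calB$ give $z$ to the keeper and one top rung to the claimant. Divide the other goods among the ordinary agents so as to maximize the product of their utilities, and call this product $V > 0$.

By Fact~\ref{fact:MNW}, Lemma~\ref{lem:shape} applies to $\calB$. Each ordinary bundle thus has at most one top rung and at most $1.12 \le 0.4d$ units of coins. So the claimant is EF1, and hence so is $\calB$. Its egalitarian welfare is $0.4d/H$, which exceeds the bound \eqref{eq:CEwelfare} by a factor of more than $d/3$. Also, $\MEW_{\EFCE} > 0$ by Theorem~\ref{thm:upper}.

It remains to show that $\calB$ is PO. In any Pareto improvement, the keeper retains $z$ and the product of the ordinary utilities is at least $V$. There are two cases.
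\begin{itemize}
\item The claimant has a top rung. Top rungs are identical, so by the maximality of $V$ no ordinary agent gains. Then the claimant must hold a further good that she values. Handing it to a climber gives a product above $V$, a contradiction.
\item The claimant has at least $0.4d$ units of coins and no top rung. If the ordinary agents hold all top rungs, take one from its holder and give that agent one of these units. The product falls by a factor of at most $W$. Next, give one unit each to $\lfloor 0.4d \rfloor - 1$ other observers of utility at most $2$. They exist because the observers' utilities sum to less than $1006d$. The product rises by a factor of at least $1.5^{\lfloor 0.4d \rfloor - 1}$. Since $W = O(d^2)$, it now exceeds $V$ for large $d$, again a contradiction. \qed
\end{itemize}
\end{proof}

Finally, fPO admits no guarantee, even without fairness. We use the instance that Celine et al.~\cite{CDK2023} built for maximum Nash welfare.

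\begin{thm} \label{thm:fPO}
For $n \ge 3$, $\POF^3_{\fPO} = \infty$.
\end{thm}

\begin{proof}
For small $\eps > 0$, let three agents have the following utilities for three goods:
$$u_1 = (1, 0, 0), \quad u_2 = \bigl(\tfrac13 - \tfrac\eps2,\ \tfrac\eps2,\ \tfrac23\bigr), \quad u_3 = \bigl(1 - \tfrac\eps2 - \tfrac{\eps^2}2,\ \tfrac{\eps^2}2,\ \tfrac\eps2\bigr).$$
Only two allocations have positive welfare. Giving good $i$ to agent $i$ yields $\eps/2$, and swapping goods $2$ and $3$ yields $\eps^2/2$. The first is not fPO: if agent $2$ trades good $2$ for an $\eps$ fraction of good $3$, she gains and agent $3$ is indifferent. So the price is at least $1/\eps$. For larger $n$, add agents who each value only one new good that nobody else values.
\qed
\end{proof}

\section{Conclusion}

We determined the egalitarian price of EF1 competitive equilibria for additive utilities up to a constant factor. It is $\Theta(n^2)$ in general, and $\Theta(n \min\{n,k\})$ when agents use at most $k \ge 2$ distinct positive values. The unbounded loss of linear Fisher markets can therefore be avoided by comparing only whole bundles, but fair markets remain a factor $\Theta(n)$ more costly than fairness alone in the worst case.

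The main question left open is the price of EF1 and PO on unrestricted instances, which lies between $n-1$ and $4n^2$. Theorem~\ref{thm:lower} shows that improving the exponent requires a proof of Pareto-optimality that does not go through supporting item prices. Theorem~\ref{thm:separation} shows that allocations without such prices can indeed be much better.

Another direction is the price of CE without any fairness requirement. Corollary~\ref{cor:universal} can be read as an approximate second welfare theorem with factor $4n^2$. Our lower bound relies on EF1, so a much smaller factor may suffice when envy is allowed.

\end{document}
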